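# HIERARCHICAL BAYES ESTIMATION OF A MULTIVARIATE NORMAL MEAN: ON THE COST OF VERIFYING MINIMAXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Berger and Robert proposed checking the minimaxity of a hierarchical Bayes estimator by numerically maximizing its unbiased estimator of risk. We give worst case lower bounds for this and every other method of checking. The priors considered have one variance component, with the uniform distribution.

For regression structured means with a constant prior on the coefficients, deciding minimaxity under sum of squares loss is coNP-hard, even for independent observations with only three distinct variances. These variances are very widely spread. A quasi-polynomial algorithm for maximizing the unbiased estimator of risk is given for polynomially bounded variance ratios.

We also consider equal variances, with a second stage prior that is a finite mixture of normal distributions, possibly degenerate or partly flat. Every such prior gives a minimax estimator under sum of squares loss. If one coordinate receives any fixed rational weight $q>1$, deciding minimaxity becomes coNP-hard. For fixed $q>2$, the maximum risk is at most $q^2/(4(q-1))+o(1)$ times the minimax risk as the dimension grows. Unless P = NP, no polynomial time method can locate it within a smaller constant factor.

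*Key Words and Phrases:* Hierarchical Bayes estimation; Minimaxity; Unbiased estimator of risk; Fay–Herriot model; Computational complexity.

## 1. INTRODUCTION

Let
$$X\sim\mathcal N_p(\theta,\Sigma),\qquad \Sigma\text{ known},$$
and let $\theta$ be estimated under the loss $(\theta-\delta)^tQ(\theta-\delta)$, with $Q$ positive definite. The minimax risk is $\operatorname{tr}(Q\Sigma)$. We study the posterior mean $\delta^{HB}$, with risk $R(\theta)$, for the two stage prior
$$\theta\mid\mu,s\sim\mathcal N_p(\mu,sI),\qquad \mu\sim\nu,\qquad s\text{ uniform on }(0,\infty).\tag{1.1}$$

Berger and Robert (1990) gave two ways of showing that $\delta^{HB}$ is minimax. Their analytic theorem covers *every* $\nu$ with a finite marginal, but needs a loss matched to the model, as when $\Sigma=Q=I$. For other cases they proposed minimizing
$$\Delta(x)=\operatorname{tr}(Q\Sigma)-\hat R(x)$$
by computer, where $\hat R$ is Stein's unbiased estimator of risk. A nonnegative infimum proves minimaxity, and a negative one bounds the excess risk. They noted that the calculation can be difficult. We ask whether better algorithms or better analytic criteria could remove the difficulty in the following two situations.

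**Example 1 (Regression structured means).** Here $\mu=y\beta$, where $y$ is a $p\times\ell$ matrix of rank $\ell\le p-3$, and $\beta$ has constant prior density. With $\Sigma$ diagonal, this is the usual noninformative analysis of the model of Fay and Herriot (1979).

If $Q=I$ and the variances are equal, $\delta^{HB}$ is minimax for every $y$. With three distinct variances, deciding minimaxity is coNP-hard (Theorem 3.1). This is so although the estimator requires only one-dimensional integration. The hard instances have very large variance ratios, and Theorem 3.6 gives an algorithm for moderate ones. □

**Example 2 (Subjective second stage priors).** Here $\Sigma=I$ and $Q=\operatorname{diag}(1,\dots,1,q)$, the loss used in Berger and Robert's numerical illustration. The prior $\nu$ is a finite sum of terms, each the image under $\beta\mapsto\mu^0+y\beta$ of a measure $w\exp(-\frac12\beta^tP\beta)\,d\beta$, with $w>0$ and $P$ nonnegative definite. A term can thus be degenerate in some directions and flat in others. The marginal density of $X$ is assumed finite.

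At $q=1$ the estimator is always minimax. At every fixed rational $q>1$, deciding minimaxity is coNP-hard. For $q>2$ we find exactly how well the maximum risk can be approximated in polynomial time as $p\to\infty$ (Proposition 4.1 and Theorem 4.2). When $q=p$, it is NP-hard to tell a minimax estimator from one whose maximum risk is nearly $p/8$ times the minimax risk. □

Section 2 collects formulae and conventions. Sections 3 and 4 treat the two examples, and Section 5 discusses the scope of the results. Three longer proofs are in the appendices.

Work on the minimaxity of such estimators has mainly supplied sufficient conditions and constructions. It includes Berger (1976), Stein (1981), George (1986), Fourdrinier, Strawderman and Wells (1998), Tan (2015), and Bhagwat, Strawderman and George (2026). On the computational side, Gupta et al. (2020) construct minimax estimators using an oracle that maximizes risk. Kandiros, Harshaw and Sävje (2026) show that the minimax risk of a network experiment is NP-hard to approximate. In our problem the minimax risk is known, and the difficulty lies in assessing one given Bayes rule. We know of no earlier hardness result for this question. The possibility of several posterior modes for a variance component, which Section 3 exploits, is well known; see Henn and Hodges (2014).

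## 2. THE VERIFICATION PROBLEM

### 2.1 FORMULAE FOR THE ESTIMATOR AND ITS RISK

Let $m$ be the marginal density, $H_m$ its Hessian and $\nabla^2m$ its Laplacian. Write $E^x$ and $P^x$ for posterior expectation and probability, and put $\tilde Q=\Sigma Q\Sigma$. Then $\delta^{HB}=x+\Sigma\nabla\log m$, and Stein's (1981) identity gives
$$R(\theta)=\operatorname{tr}(Q\Sigma)-E_\theta\Delta(X),\qquad
\Delta=\frac{(\nabla m)^t\tilde Q\nabla m}{m^2}-\frac{2\operatorname{tr}(\tilde QH_m)}{m}.\tag{2.1}$$
The marginal given $s$ satisfies the heat equation $\nabla^2m(x|s)=2\partial_sm(x|s)$. Integration over $s$ yields the superharmonicity behind Berger and Robert's theorem:
$$\nabla^2m(x)=-2m(x|0)\le0.\tag{2.2}$$

**Example 1 (continued).** Let the columns of $U$ be an orthonormal basis for the orthogonal complement of the columns of $y$. Put $D=U^t\Sigma U$ and $W=W(s)=U(D+sI)^{-1}U^t$. Then
$$m(x)\propto\int_0^\infty\det(D+sI)^{-1/2}e^{-x^tWx/2}\,ds,\tag{2.3}$$
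$$\Delta(x)=(E^xWx)^t\tilde Q(E^xWx)-2E^x[x^tW\tilde QWx]+2E^x\operatorname{tr}(\tilde QW).\tag{2.4}$$
Inequality (2.2) says that $E^x|Wx|^2\le E^x\operatorname{tr}W$. □

**Example 2 (continued).** Here $H_m/m=E^x[(\theta-x)(\theta-x)^t]-I$, and the posterior covariance matrix is $V=I+H_{\log m}$. So (2.2) gives
$$|\nabla\log m|^2+\operatorname{tr}V\le p.\qquad\square\tag{2.5}$$

In both examples, therefore, $\nabla m/m$ and $H_m/m$ are bounded, which justifies (2.1).

### 2.2 COMPUTATIONAL CONVENTIONS

All inputs are rational and written in binary. A cut of a graph on $n$ vertices is a vector $\sigma\in\{-1,1\}^n$, and an edge $ij$ is cut if $\sigma_i\ne\sigma_j$. Let mc be the largest possible number of cut edges, and uc the smallest possible number of uncut edges. We use two known facts.

**(F1)** Given a graph and an integer $1\le c\le n^2$, it is NP-hard to decide whether $\mathrm{mc}\ge c$ (Garey, Johnson and Stockmeyer, 1976).

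**(F2)** There is a rational $\gamma\in(0,1)$ such that, given a graph of maximum degree 3 and an integer $0\le k\le 3n/2$, it is NP-hard to distinguish $\mathrm{uc}\le k$ from $\mathrm{uc}\ge k+\gamma n$ (Berman and Karpinski, 1999).

By taking disjoint copies of the graph, we may assume that $n$ exceeds any given constant. In the reductions, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform over instances and over $x$. Matrix inequalities are in the nonnegative definite order.

## 3. REGRESSION STRUCTURED MEANS

**THEOREM 3.1.** *Consider Example 1 with $Q=I$ and with $\Sigma$ diagonal, having three distinct diagonal entries. It is NP-hard to distinguish between*

*(i) $\Delta(x)>0$ for every $x$, so that $\delta^{HB}$ is minimax; and*

*(ii) $\sup_\theta R(\theta)\ge\operatorname{tr}\Sigma+\max_i\Sigma_{ii}$.*

*In particular, deciding minimaxity and deciding whether $\inf\Delta\ge0$ are both coNP-hard.*

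We first treat an auxiliary problem with $\mu=0$ and a general loss. The idea is that, with widely separated variances, the posterior of $s$ stays near zero while the standardized data satisfy nested inequalities $u_1^2+\dots+u_i^2\le i\Lambda$. Where all of these are tight, the data lie at the vertices of a cube. The loss can then be made to measure cuts.

### 3.1 AN AUXILIARY PROBLEM

Take an instance of (F1), and let $L$ be the graph Laplacian. Thus $0\le L\le nI$, and $\sigma^tL\sigma$ is four times the number of cut edges. Put
$$\eta=n^{-5},\qquad\Lambda=n^{14}\log4,\qquad N=n^{30},$$
$$\Phi=2n^3(n+1)+4\,\mathrm{mc},\qquad T=2n^3(n+1)+4c-2.$$
Then $\Phi\le T-2$ if $\mathrm{mc}<c$, and $\Phi\ge T+2$ otherwise. Note that $\eta\Phi$ and $\eta T$ are $o(1)$.

The auxiliary problem has dimension $r=n+3+N$ and a diagonal covariance matrix $D$. The first $n+3$ coordinates, indexed by $j=-2,\dots,n$, have variances
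$$d_{-2}=d_{-1}=d_0=1,\qquad d_j=4^{\lfloor n^{14}/j\rfloor}d_{j-1}\quad(1\le j\le n).$$
The other $N$ coordinates have variance $d=e^\Lambda d_n$. For $0\le i\le n$, define $h_i$ by
$$e^{-h_i/2}=d_i\prod_{j\le i}(d_j/d_i)^{1/2}.$$
Since $h_0=0$ and $h_i-h_{i-1}=i\log(d_i/d_{i-1})$,
$$h_i=i\Lambda+O(n^2).\tag{3.1}$$

For $u=(u_{-2},\dots,u_n)$, write $u_+=(u_1,\dots,u_n)$ and define
$$\|u\|_M^2=u^tMu=\sum_{j\le0}u_j^2+u_+^tLu_++4n^2\sum_{j=1}^n(n+1-j)u_j^2 .$$
Then $I\le M\le5n^3I$. Choose $\lambda$ so that $\lambda N$ is an integer within 1 of $T\Lambda$; thus $0<\lambda<1$. The loss matrix is
$$Q_0=D^{-1/2}\operatorname{diag}(M,\lambda I_N)D^{-1/2}.$$
All variances are powers of 4, so $Q_0$ is rational and can be computed in polynomial time.

The nested inequalities define the set
$$K=\Big\{u:\ \sum_{j\le i}u_j^2\le(i+\eta)\Lambda\ \text{ for }i=0,\dots,n\Big\}.$$

**LEMMA 3.2.** *If $u\in K$, then $\|u\|_M^2\le\Lambda(\Phi+o(1))$.*

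*Proof.* Put $v=u_+/\sqrt{(1+\eta)\Lambda}$ and $e_i=i-\sum_{j=1}^iv_j^2\ge0$. Let $\sigma$ be a vector of signs of $v$. Then
$$|v-\sigma|\le\sum_j|v_j^2-1|\le2\sum_ie_i,\qquad|v+\sigma|\le2\sqrt n,$$
so $v^tLv\le4\,\mathrm{mc}+4n^{3/2}\sum e_i$. Also
$$4n^2\sum_j(n+1-j)v_j^2=2n^3(n+1)-4n^2\sum_ie_i.$$
The sum of these two quadratic forms is at most $\Phi$. Hence $\|u\|_M^2\le\eta\Lambda+(1+\eta)\Lambda\Phi$. □

Write the standardized observation as $D^{-1/2}x=(u,z)$, with $z\in\mathbb R^N$. Define the following functions of $s$:
$$b_j=\frac{d_j}{d_j+s},\qquad b=\frac d{d+s},\qquad g=(b_ju_j)_{j=-2}^n,$$
$$w=b^{N/2}\prod_jb_j^{1/2},\qquad\psi=\tfrac12\Big(b|z|^2+\sum_jb_ju_j^2\Big).$$
The posterior density of $s$ is proportional to $we^{-\psi}$. The next lemma is proved in Appendix I.

**LEMMA 3.3.** *For every $x$ there is $\hat b\in(0,1]$ such that, with $\zeta=b/\hat b$,*

*(a) $\hat b|z|^2\le r$ and $E^x[(1+\zeta^2)\mathbf 1\{|\zeta-1|>\eta\}]\le e^{-n}$;*

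*(b) $E^xe^{\psi/2}\le e^N$, and hence $E^x\psi^2=O(N^2)$;*

*(c) $P^x(g\notin K)\le e^{-n}$.*

### 3.2 MINIMAXITY IN THE AUXILIARY PROBLEM

Let $\Delta_0$ and $R_0$ denote $\Delta$ and $R$ for this problem.

**PROPOSITION 3.4.** *If $\mathrm{mc}<c$, then $\Delta_0(x)>0$ for all $x$.*

*Proof.* Dropping the term $2\sum_jM_{jj}E^xb_j\ge0$ from (2.4) gives $-\Delta_0\le S_1+\lambda S_2$, where
$$S_1=2E^x\|g\|_M^2-\|E^xg\|_M^2,\qquad S_2=|z|^2\{2E^xb^2-(E^xb)^2\}-2NE^xb.$$
By Lemma 3.3(a), both $E^x\zeta$ and $E^x\zeta^2$ are $1+O(\eta)$. Therefore $S_2\le-\hat bN(1-O(\eta))$, and
$$\lambda S_2\le-\hat b\Lambda(T-o(1)).\tag{3.2}$$
To bound $S_1$ we use $|g|^2\le2b_n\psi$ and consider two cases.

*Case 1: $\hat b\ge1-2\eta$.* Each $|g_j(s)|$ is nonincreasing and tends to zero. So $\{s\ge0:g(s)\in K\}$ is an interval $[s_*,\infty)$. Put $a=g(s_*)$. From $\|E^xg-a\|_M^2\ge0$ we obtain
$$S_1\le\tfrac12\|a\|_M^2+\tfrac12E^x\|2g-a\|_M^2.$$
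If $s\ge s_*$, then $|2g_j-a_j|\le|a_j|$ for every $j$, so $2g-a\in K$. If $s<s_*$, then $|2g_j-a_j|\le2|g_j|$, so $\|2g-a\|_M^2\le40n^3\psi$. By Lemma 3.3(b), (c) and the Cauchy–Schwarz inequality, the latter event contributes $O(n^3Ne^{-n/2})=o(1)$.

Lemma 3.2 now gives $S_1\le\Lambda(\Phi+o(1))$. With (3.2),
$$-\Delta_0\le\Lambda(\Phi-T+o(1))<0.$$

*Case 2: $\hat b<1-2\eta$.* If $b\le1-\eta$, then $b_n\le d_n/s\le e^{-\Lambda}b/\eta$. If $b>1-\eta$, then $\zeta>1+\eta$, and we use $b_n\le b$. Lemma 3.3(a) therefore gives $E^xb_n^2\le2e^{-n}\hat b^2$. Hence
$$S_1\le20n^3E^x[b_n\psi]=O(n^3Ne^{-n/2})\,\hat b=o(\hat b),$$
and (3.2) again gives $-\Delta_0<0$. □

**PROPOSITION 3.5.** *If $\mathrm{mc}\ge c$, then $\sup R_0\ge\operatorname{tr}(Q_0D)+\Lambda$.*

*Proof.* Let $\sigma$ be a maximum cut. Give $u_+$ the mean $(1-\eta)\sqrt\Lambda\,\sigma$, and all other coordinates the mean zero. By normal and chi-square tail bounds, with probability at least $1-\eta$,
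$$u_j^2\le n^2\ \ (j\le0),\qquad u_j^2\le(1-\eta/2)\Lambda\ \ (j\ge1),\qquad|z|^2\le N+n\sqrt N.$$
Fix such an observation. The posterior density is proportional to $F(s)=w(s)e^{\psi(0)-\psi(s)}$, and $\int_0^1F\ge\int_0^1w\ge1/4$. The factor of $F$ belonging to $z$ satisfies
$$b^{N/2}e^{(1-b)|z|^2/2}\le\exp\{-N(1-b)^2/4+n\sqrt N(1-b)/2\}\le e^{n^2/4}.$$

For $1\le i\le n$, consider the interval $d_i/N\le s<d_{i+1}/N$, with $d_{n+1}=\infty$. On it, $1-b_j\le1/N$ for $j>i$, so
$$\sum_j(1-b_j)u_j^2\le i(1-\eta/2)\Lambda+3n^2+1.$$
Moreover $b_j\le d_j/s$, and
$$\int_{d_i/N}^\infty\prod_{j\le i}(d_j/s)^{1/2}\,ds=\frac2{i+1}N^{(i+1)/2}e^{-h_i/2}.$$
By (3.1), the interval has posterior probability at most $\exp\{-i\eta\Lambda/4+O(n^2)\}$.

It follows that $P^x(s\ge d_1/N)\le1/N$, and so $E^x(1-b_j)\le2/N$ for $j\ge1$. The estimate $u_jE^x(1-b_j)$ of the $j$th standardized mean is then at most $\eta\sqrt\Lambda$ in absolute value. The error in these $n$ coordinates is thus $\sqrt\Lambda(\sigma+e)$ with $|e_j|\le2\eta$, and the loss is at least $\Lambda(\Phi-O(\eta n^4))$.

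The risk is therefore at least $\Lambda(T+2-o(1))$. On the other hand, $\operatorname{tr}(Q_0D)=\operatorname{tr}M+\lambda N=\Lambda(T+o(1))$. □

### 3.3 REDUCTION TO THREE VARIANCES

We now realize the auxiliary problem as the residual part of a regression. The device is a rational version of Naimark's dilation.

*Proof of Theorem 3.1.* Put
$$\alpha=3d/\lambda,\qquad C=\alpha DQ_0D,\qquad\tau_1=\tfrac12,\quad\tau_2=2d,\quad\tau_3=20n^3\alpha.$$
Then $I\le D\le dI$ and $3dD\le C\le\tau_3D/4$. For $\{i,j,k\}=\{1,2,3\}$, let
$$C_k=\frac{C-(\tau_i+\tau_j)D+\tau_i\tau_jI}{(\tau_k-\tau_i)(\tau_k-\tau_j)}.$$
Lagrange interpolation gives
$$\sum C_k=I,\qquad\sum\tau_kC_k=D,\qquad\sum\tau_k^2C_k=C.\tag{3.3}$$

Each $C_k$ is positive definite:

- For $k=3$, we have $C\ge(\tau_1+\tau_2)D$.
- For $k=1$, the numerator is $(C-\tau_2D)+\tau_3(\tau_2I-D)$.
- For $k=2$, the numerator is $C-\tau_1D-\tau_3(D-\frac12I)\le-\tau_3D/4$, and the denominator is negative.

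We can write $C_k=U_k^tU_k$, with $U_k$ rational and rectangular, in polynomial time. Indeed, Gaussian elimination expresses $C_k$ as a combination of matrices $vv^t$, with rational $v$ and positive rational coefficients. A coefficient $i/j=ij/j^2$ is a sum of rational squares, because each power of two in the binary expansion of $ij$ is a square or a sum of two equal squares.

Stack $U_1,U_2,U_3$ to form $U$. Let $\Sigma$ be diagonal, with entry $\tau_k$ on the rows of $U_k$. Let the columns of $y$ be a rational basis for the null space of $U^t$. By (3.3),
$$U^tU=I,\qquad U^t\Sigma U=D,\qquad U^t\Sigma^2U=\alpha DQ_0D.$$
For this instance of Example 1 with $Q=I$, (2.3) and (2.4) give $\Delta(x)=\alpha\Delta_0(U^tx)$. Since $U^tX\sim\mathcal N_r(U^t\theta,D)$,
$$R(\theta)-\operatorname{tr}\Sigma=\alpha\{R_0(U^t\theta)-\operatorname{tr}(Q_0D)\}.$$
Proposition 3.4 gives (i) when $\mathrm{mc}<c$. Proposition 3.5 gives (ii) when $\mathrm{mc}\ge c$, since $\alpha\Lambda\ge\tau_3$. □

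### 3.4 MODERATELY SPREAD VARIANCES

Berger and Robert used symmetry to reduce their numerical example to three variables. An approximate reduction is available for any design. The following result is proved in Appendix II.

**THEOREM 3.6.** *Consider Example 1 with $Q=I$ and $I\le\Sigma\le\kappa I$, and let $0<\varepsilon<1$. Then $\inf_x\Delta(x)$ can be computed to within $\varepsilon$ in time $\exp\{O(\log^5(p\kappa/\varepsilon))\}$ times a polynomial in the input length.*

With this scaling, alternative (ii) of Theorem 3.1 implies $\inf\Delta\le-1$. So the hardness of distinguishing (i) from (ii) cannot extend to polynomially bounded variance ratios, unless every problem in NP can be solved in quasi-polynomial time.

## 4. SUBJECTIVE SECOND STAGE PRIORS

### 4.1 THE APPROXIMATION THRESHOLD

In Example 2 the minimax risk is $p-1+q$. Put
$$\Gamma(q)=\frac{q^2}{4(q-1)}.$$

**PROPOSITION 4.1.** *In Example 2 with $q\ge2$, $\sup_\theta R(\theta)\le\Gamma(q)(p+4\sqrt p)$ for every $\nu$.*

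*Proof.* Put $Z=X-\theta$ and $Y=\nabla\log m(X)+Z/2$. Stein's identity and (2.2) give
$$E|Y|^2=p/4+E[\nabla^2m/m]\le p/4.$$
The estimation error is $Z/2+Y$. For $i<p$, use
$$(Z_i/2+Y_i)^2\le\frac q{4(q-1)}Z_i^2+qY_i^2.$$
For $i=p$, use $E(Z_p/2+Y_p)^2\le EY_p^2+\sqrt p$. Summation gives $R\le\Gamma(q)p+q\sqrt p$, and $q\le4\Gamma(q)$. □

The quantity $p/4$ is familiar as the approximate maximum component risk of the James–Stein estimator (Efron and Morris, 1972). The bound ignores $\nu$ altogether. The next theorem shows that, in the worst case, no efficient calculation can improve on it.

**THEOREM 4.2.** *Consider Example 2, with all numerators and denominators in the input bounded by a suitable fixed polynomial in $p$.*

*(a) For each fixed rational $q>1$, it is NP-hard to distinguish the case that $\Delta>0$ everywhere from the case that $\delta^{HB}$ is not minimax.*

*(b) Let $q>2$ be a fixed rational, or let $q=p$. For each sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish the case that $\Delta>0$ everywhere from the case that $\sup_\theta R(\theta)\ge(1-\varepsilon)\Gamma(q)p$.*

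Unless P = NP, the best approximation factor for the maximum risk is therefore asymptotic to $\Gamma(q)$ for fixed $q>2$, and to $p/8$ for $q=p$.

### 4.2 THE SECOND STAGE PRIOR

Take an instance of (F2). Define $A$ by
$$u^tAu=\sum_{\text{edges }ij}(u_i+u_j)^2,$$
so that $0\le A\le6I$. This is a standard quadratic encoding of uncut edges. Put
$$N=n^2,\qquad p=n+N+1,\qquad\omega=N^{\lceil100/\gamma\rceil},\qquad\tau=4(k+\gamma n).$$
For $u\in\mathbb R^n$, let
$$B(u)=e^{-|u|^2/(2\omega^2)},\qquad G(u)=B(u)\sum_{j=1}^n\exp\Big\{\frac{u^tAu-\tau u_j^2}{24\omega^2}\Big\}.$$
The function $B$ and each term of $G$ have the form $\exp(-u^tPu/2)$, with
$$\frac1{2\omega^2}I\le P\le\frac{2n}{\omega^2}I.\tag{4.1}$$

Write $x=(v,z,t)\in\mathbb R^n\times\mathbb R^N\times\mathbb R$, and let $\epsilon_a$ denote unit mass at $a$. For $a\in\{0,N^3\}$, define
$$\nu=G(u)\,du\otimes\epsilon_0\otimes\text{Lebesgue}\ +\ \omega^{-5}B(u)\,du\otimes\epsilon_0\otimes\tfrac12(\epsilon_a+\epsilon_{-a}).$$
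This prior belongs to Example 2. It has $n+2$ terms, all described by polynomially bounded integers.

Put $\xi=1+s$. Let $\varphi_\xi$ be the $\mathcal N(0,\xi I)$ density in the appropriate dimension, and write
$$G_\xi=G*\varphi_\xi,\qquad B_\xi=B*\varphi_\xi,\qquad\bar\varphi_\xi(t)=\tfrac12\{\varphi_\xi(t-a)+\varphi_\xi(t+a)\}.$$
Then $m=m_G+\omega^{-5}m_B$, where
$$m_G=\int_1^\infty G_\xi(v)\varphi_\xi(z)\,d\xi,\qquad m_B=\int_1^\infty B_\xi(v)\varphi_\xi(z)\bar\varphi_\xi(t)\,d\xi.$$

**LEMMA 4.3.** *If $\mathrm{uc}\ge k+\gamma n$ and $1\le q\le p$, then $\Delta>0$ everywhere.*

*Proof.* The signs of $u$ leave at least uc edges uncut, so $u^tAu\ge\tau\min_ju_j^2$. Hence $B\le G$, and $B_\xi\le G_\xi$. Put
$$J=\int_1^\infty\xi^{-1}G_\xi(v)\varphi_\xi(z)\,d\xi.$$
For $\xi\ge1$ we have $\bar\varphi_\xi\le1$ and $\bar\varphi_\xi''\le1/\xi$. Therefore $m\le2m_G$ and $\partial_t^2m\le\omega^{-5}J$. Also $\nabla^2m_B\le0$ by (2.2). Thus (2.1) gives
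$$m\Delta\ge|\nabla m|^2/m-2\nabla^2m_G-2p\,\omega^{-5}J.\tag{4.2}$$
Both $|\nabla m|^2/m$ and $-2\nabla^2m_G$ are nonnegative. It suffices to show that one of them exceeds $2p\,\omega^{-5}J$.

As a function of $x'=(v,z)$, each term in the integrands is a positive multiple of $\exp(-x'^tWx'/2)$. By (4.1),
$$(3\omega^2\xi)^{-1}I\le W\le\xi^{-1}I,\qquad\operatorname{tr}W\ge N/\xi.$$
If $|x'|\le1$, it follows that $-\nabla^2m_G\ge(N-1)J$, which is enough.

Suppose $|x'|>1$. Differentiation in the direction of $x'$ gives $|\nabla m|\ge|x'|J/(3\omega^2)$. The integrand $F(\xi)$ of $m_G$ satisfies
$$F(2\xi)\le2^{-N/2}e^{1/2}F(\xi)\qquad\text{for }\xi\ge|x'|^2.$$
So at most half of $m_G$ comes from $\xi>2|x'|^2$. Consequently $J\ge m_G/(4|x'|^2)\ge m/(8|x'|^2)$, and
$$|\nabla m|^2/m\ge J/(72\omega^4)>2p\,\omega^{-5}J.\qquad\square$$

When a good cut exists, there is a region in which $m_B$ takes over. Let
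$$m_*(z,t)=\int_1^\infty\varphi_\xi(z)\bar\varphi_\xi(t)\,d\xi.$$
Let $R_*(\vartheta)$ be the risk at $(0,\vartheta)\in\mathbb R^{N+1}$ of the corresponding Bayes estimator, under the loss weights $1,\dots,1,q$. The next lemma is proved in Appendix III.

**LEMMA 4.4.** *We have $m_*\ge N^{-7N/2}$ on $|(z,t)|\le3N$. If $\mathrm{uc}\le k$, $q\ge1$ and $|\vartheta|\le N$, then there is a $\theta$ with*
$$R(\theta)=n+R_*(\vartheta)+O(qN^{-18}).$$

### 4.3 PROOF OF THEOREM 4.2

By Lemmas 4.3 and 4.4, it remains only to bound $R_*$ from below. In the model with marginal $m_*$, put $r_\pm^2=|z|^2+(t\mp a)^2$. Given the target $\pm a$, the posterior distribution of $1/\xi$ is that of
$$\chi^2_{N-1}/r_\pm^2,\quad\text{conditioned to be at most }1.\tag{4.3}$$

*Part (a).* Take $a=N^3$ and $\vartheta=0$. On the ball $|(z,t)|\le N$ we have $r_\pm=a(1+O(N^{-2}))$, and the truncation in (4.3) has an exponentially small effect. Up to that effect, the posterior probabilities of the two targets are proportional to $r_\pm^{1-N}$. They are therefore $\frac12+O(1/N)$.

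Given either target, $E^x\xi^{-j}=(N/a^2)^j(1+O(1/N))$ for $j=1,2$. Writing $\mu_t=\pm a$ for the target, we obtain
$$|\nabla\log m_*|=\big|E^x[(z,t-\mu_t)/\xi]\big|=O(1/a),$$
$$\frac{\partial_t^2m_*}{m_*}=E^x\Big[\frac{(t-\mu_t)^2}{\xi^2}-\frac1\xi\Big]=\frac{N^2}{a^2}(1+O(1/N)).$$
By (2.2) and the lower bound on $m_*$,
$$\nabla^2m_*/m_*=-2\varphi_1(z)\bar\varphi_1(t)/m_*=O(e^{-N}).$$
On the ball, the function $\Delta_*$ of (2.1) thus equals $-(2(q-1)+o(1))N^{-4}$. Off the ball, an event of probability at most $e^{-N}$, it is $O(N)$ by (2.5). Hence
$$n+R_*(0)=p-1+q+(2(q-1)+o(1))N^{-4}.$$
The excess dominates the error in Lemma 4.4, so $\delta^{HB}$ is not minimax.

*Part (b).* Take
$$a=0,\qquad b_0=\frac{q-2}{2(q-1)},\qquad\vartheta^2=\frac{N(1-b_0)}{b_0}.$$
For either choice of $q$, the number $b_0$ is less than $1/2$ and bounded away from zero. Now $|z|^2=N(1+o_P(1))$ and $|z|^2+t^2=(N/b_0)(1+o_P(1))$. By (4.3), the estimator is $(1-b_0+o_P(1))(z,t)$. Its loss is
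$$N\{(1-b_0)^2+qb_0(1-b_0)\}(1+o_P(1))=\Gamma(q)N(1+o_P(1)).$$
Since the loss is nonnegative and $N/p\to1$, we get $R_*(\vartheta)\ge(1-o(1))\Gamma(q)p$. □

## 5. DISCUSSION

Every minimax estimator in our reductions satisfies Stein's pointwise condition, and every other one has true risk above the minimax level. The lower bounds thus apply to any method of verification, whether it works with $\Delta$ or with $R$. They also limit analytic criteria. Unless NP = coNP, neither class has a necessary and sufficient condition for minimaxity that can always be established by a short, efficiently checkable certificate.

These are worst case results in very high dimension, and they do not argue against numerical verification in small or highly symmetric problems. Two cases are not settled here: Example 1 with exactly two distinct variances, and Example 2 restricted to proper $\nu$.

## APPENDIX I

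**Proof of Lemma 3.3.** Use $b\in(0,1]$ as the variable, and put $\rho_j=d_j/d$. Then
$$b_j=\frac{\rho_jb}{1-(1-\rho_j)b}.$$
So $\psi$ is a convex nondecreasing function of $b$ that vanishes at $b=0$. With $k=r/2-2$, the posterior density of $b$ is proportional to
$$f(b)\prod_j\{1-(1-\rho_j)b\}^{-1/2},\qquad f(b)=b^ke^{-\psi(b)}.$$
The product lies between 1 and $e^{C_0}$, where $C_0=\frac12\sum_j\log(d/d_j)=O(n^{16})$.

*Part (a).* Let $\hat b$ maximize $f$. Then $\hat b\psi'(\hat b)\le k$, with equality if $\hat b<1$. Since $\psi'\ge|z|^2/2$, we get $\hat b|z|^2\le r$.

Convexity gives $\psi(b)-\psi(\hat b)\ge k(\zeta-1)$ on $(0,1]$. Monotonicity gives $\int_0^1f\ge\hat bf(\hat b)/(k+1)$. The posterior density of $\zeta$ is therefore at most
$$(k+1)e^{C_0}(\zeta e^{1-\zeta})^k.$$
If $|\zeta-1|>\eta$, then $\zeta e^{1-\zeta}\le e^{-\eta^2/4}$. The expectation in (a) is thus at most
$$(k+1)e^{C_0-(k-1)\eta^2/4}\int_0^\infty(1+\zeta^2)\zeta e^{1-\zeta}\,d\zeta.$$
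This is less than $e^{-n}$, because $k\eta^2$ has order $n^{20}$.

*Part (b).* Convexity gives $\psi(b/2)\le\psi(b)/2$. Hence
$$E^xe^{\psi/2}\le e^{C_0}\,\frac{\int_0^1b^ke^{-\psi(b/2)}\,db}{\int_0^1f}\le e^{C_0}2^{k+1}\le e^N.$$

*Part (c).* Return to the variable $s$. Fix $0\le i\le n$, and consider the event $\sum_{j\le i}g_j^2>(i+\eta)\Lambda$.

If $s>Nd_i$, the sum is at most $2\psi/N$. By (b), this part of the event has probability at most $\exp(N-N\eta\Lambda/4)$.

Now let $s\le Nd_i$ belong to the event, and let $s'\in\mathcal I=[N^2d_i,2N^2d_i]$. For $j\le i$ we have $b_j(s')\le(2/N)b_j(s)$. Every term of $\psi$ is nonincreasing in $s$, so
$$\psi(s)-\psi(s')\ge\tfrac12(1-2/N)\sum_{j\le i}b_j(s)u_j^2\ge\tfrac12(i+\eta)\Lambda-1.$$
This part of the event therefore has probability at most
$$e^{1-(i+\eta)\Lambda/2}\int_0^\infty w\,ds\Big/\int_{\mathcal I}w\,ds.$$
The first integral is at most $\int_0^\infty(1+s)^{-3/2}ds=2$. On $\mathcal I$ we have $b_j\ge d_j/(3N^2d_i)$ for $j\le i$. The other factors of $w$ have product at least $1/2$, since their variances are at least $4^{n^{13}}d_i$. Thus
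$$\int_{\mathcal I}w\,ds\ge\exp\{-h_i/2-O(n\log n)\}.$$
By (3.1), the probability is at most $\exp\{-\eta\Lambda/2+O(n^2)\}$. Since $\eta\Lambda>n^9$, summation over $i$ proves (c). □

## APPENDIX II

**Proof of Theorem 3.6.** Put $\Omega=\lceil p\kappa/\varepsilon\rceil$. The eigenvalues of $D$ lie in $[1,\kappa]$.

*Step 1: a bounded region suffices.* Let $e=E^x(1+s)^{-1}$. By Jensen's inequality and (2.2),
$$\kappa^{-2}|U^tx|^2e^2\le E^x|Wx|^2\le E^x\operatorname{tr}W\le pe.$$
So (2.4) gives
$$|\Delta(x)|\le5\kappa^2pe\le5p^2\kappa^4/|U^tx|^2.$$
Since $\Delta$ depends only on $U^tx$, restriction to $|x|\le\Omega^3$ changes its infimum by at most $\varepsilon/4$.

*Step 2: a few quadratic forms suffice.* We use the rational expansion familiar from alternating direction iteration. Let $a_1,\dots,a_k$ list the numbers $1,2,4,\dots,2^{\lceil\log_2\kappa\rceil}$, each repeated $h$ times. Put
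$$F_i(t)=\prod_{l\le i}\frac{t-a_l}{t+a_l},\qquad f_i(t)=\frac{F_{i-1}(t)}{t+a_i}.$$
Telescoping gives
$$\frac1{s+t}=\sum_{i=1}^k2a_if_i(s)f_i(t)+\frac{F_k(s)F_k(t)}{s+t}.$$
For $s\ge0$ and $1\le t\le\kappa$, the remainder has absolute value at most $3^{-h}$, and $|2a_if_i(s)|\le2$. Thus $W(s)$ is within $3^{-h}$ in operator norm of a combination, with coefficients bounded by 2, of the matrices
$$W_i=Uf_i(D)U^t=W(a_i)\prod_{l<i}\{I-2a_lW(a_l)\}.$$
These have norm at most 1. They are rational, since $W(s)=S-Sy(y^tSy)^{-1}y^tS$ with $S=(\Sigma+sI)^{-1}$.

Consider the forms $x^tW_ix$ and $x^tW_i\Sigma^2W_jx$, which are bounded by $\Omega^8$ on the ball. Suppose that each takes values within $\Omega^{-C_1}$ of one another at two points of the ball. Then $x^tW(s)x$ and $x^tW(s)\Sigma^2W(s')x$ differ at those points by at most
$$\varepsilon'=O(k^2\Omega^{-C_1}+3^{-h}\Omega^8),$$
uniformly in $s$ and $s'$. The two posterior densities have ratio between $e^{-\varepsilon'}$ and $e^{\varepsilon'}$. By (2.4), the two values of $\Delta$ differ by $O(\Omega^8\varepsilon')$. This is less than $\varepsilon/4$ for a large constant $C_1$ and some $h=O(\log\Omega)$. Then $k=O(\log^2\Omega)$.

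*Step 3: search.* Cover the range of these forms by $\Omega^{O(k^2)}$ boxes of side $\Omega^{-C_1}$. We use Theorem 1.2 and Remark 1.3 of Grigoriev and Pasechnik (2005). For $k'$ rational quadratic equations in $p'$ unknowns, these allow one to decide real solvability and find a solution in time $(2p')^{O(k')}$ times a polynomial in the input length. The solution is in an algebraic form that can be approximated efficiently.

Squared slack variables turn inequalities into equations. For each box attained on the ball we can therefore find a point attaining it, in total time $\exp\{O(\log^5\Omega)\}$ times a polynomial. By Step 2, it is enough to approximate these points to within $\Omega^{-O(1)}$.

It remains to evaluate $\Delta$ at these points. In the variable $\rho=(1+s)^{-1/2}\in(0,1]$, the posterior density is proportional to $\rho^{p-\ell-3}\Psi(\rho)$. Both $\log\Psi$ and $W$ have Lipschitz constants $\Omega^{O(1)}$. Replacing them by step functions on a grid of mesh $\Omega^{-O(1)}$ evaluates (2.4) to within $\varepsilon/8$. The smallest value found is the required approximation. □

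## APPENDIX III

**Proof of Lemma 4.4.** If $|(z,t)|\le3N$, then $|z|^2+(t\mp a)^2\le2N^6$. Integration over $N^6\le\xi\le2N^6$ gives
$$m_*\ge e^{-1}N^6(4\pi N^6)^{-(N+1)/2}\ge N^{-7N/2}.$$

Let $\sigma$ leave at most $k$ edges uncut. Put $u^*=\rho\,\omega\sigma$, where $n\rho^2=24N\log N/\gamma$, and let $\theta=(u^*,0,\vartheta)$. Since $\sigma^tA\sigma-\tau\le-4\gamma n$,
$$B(u^*)=N^{-12N/\gamma},\qquad G(u^*)\le nN^{-4N}B(u^*).$$
By (4.1) and $\omega\ge N^{100}$, the logarithms of $B$ and of each term of $G$ vary by $O(N^{-40})$ on $|u-u^*|\le2\sqrt\omega$.

Let $|x-\theta|\le2N$. For $\xi\le\sqrt\omega$, the $\mathcal N_n(0,\xi I)$ distribution has mass at most $2^{n/2}e^{-\sqrt\omega/4}$ outside the ball of radius $\sqrt\omega$. Since $B\le1$ and $G\le n$,
$$B_\xi(v)=B(u^*)(1+O(N^{-40})),\qquad G_\xi(v)\le2nN^{-4N}B(u^*).$$
Because $\int_1^\infty\varphi_\xi(z)\,d\xi\le1$, these values of $\xi$ contribute at most $2nN^{-4N}B(u^*)$ to $m_G$.

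The values $\xi>\sqrt\omega$ contribute, to each of $m$ and $m_*$, at most
$$(n+1)\int_{\sqrt\omega}^\infty\xi^{-N/2}d\xi\le\omega^{-N/5}\le N^{-8N}B(u^*).$$
Both contributions are exponentially small relative to $\omega^{-5}B(u^*)m_*$. Hence
$$\log m(x)-\log m_*(z,t)=\log\{\omega^{-5}B(u^*)\}+O(N^{-40}),\qquad|x-\theta|\le2N.$$

Regard $m_*$ as a marginal on $\mathbb R^p$ that is constant in $v$. Its Bayes estimator has risk $n+R_*(\vartheta)$ at $\theta$. The Hessian of $\log m-\log m_*$ is a difference of two posterior covariance matrices, and so has norm at most $p$ by (2.5). Taylor's formula with step $N^{-20}$ now gives
$$|\nabla\log m-\nabla\log m_*|=O(N^{-19}),\qquad|x-\theta|\le N.$$
The complement of this ball has probability at most $e^{-N}$, and both gradients are bounded by $\sqrt p$ everywhere. The two estimators thus differ by $O(N^{-19})$ in root mean square. Each has root mean square error at most $2\sqrt p$, so their weighted risks differ by $O(qN^{-18})$. □
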